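# Neural Lyapunov Control of Unknown Single-Input Control-Affine Systems with Completeness Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a neural controller together with a neural Lyapunov function are sound, but a failed run does not show that no solution exists. This paper gives a complete algorithm for unknown control-affine systems with one bounded input and a known Lipschitz constant $L$. It works in any state dimension, on a ball with a neighborhood of the origin removed. Solutions are ranked by their margin, essentially the decrease rate of the Lyapunov function divided by its largest gradient. Given $0<\varepsilon<\delta$, the algorithm takes finitely many samples and makes one satisfiability query. It then either proves that no continuous controller and $C^1$ Lyapunov function have margin $\delta$, or returns two shallow networks with margin $\delta-\varepsilon$.

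The algorithm rests on a regularity theorem: at a cost of $\varepsilon$ in margin, any continuous controller can be replaced by one with Lipschitz constant $O(L/\varepsilon^2)$, independently of the dimension. We also characterize the optimal margin by a two-sided viscosity inequality. In each fixed dimension $n\ge4$, with $L$ and $1/\varepsilon$ given in unary, the decision problem is NP-complete.

## 1 Introduction

A neural controller for a nonlinear system can be certified by training it together with a Lyapunov function and passing both to a satisfiability modulo theories (SMT) solver [2]. Zhou, Quartz, De Sterck and Liu [1] extended this scheme to unknown Lipschitz dynamics. If $V$ decreases at rate $\beta$ along the learned model and $\|\nabla V\|\le M$, then any model error below the *margin* $\beta/M$ is tolerated. When the scheme fails, however, the cause may be the optimizer, the architecture, the data, or the system itself. Finding a complete algorithm is left open in [1, Appendix D].

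Enumerating networks finds a solution whenever one exists. The difficulty is to stop when none does. A continuous controller may oscillate on arbitrarily fine scales, and the control Lyapunov inequality is not convex in $\nabla V$. Averaging the controller or the Lyapunov function at a prescribed scale can therefore destroy stability, and universal approximation gives no explicit bound on the networks to be tried.

We resolve this difficulty for single-input control-affine systems, a class containing all three examples of [1]. Along a continuous closed loop, every state has a successor with a lower value of $V$ and a predecessor with a higher value. We show that this necessary condition is also sufficient, even when it is imposed only on a finite grid. The proof passes the grid values through a hysteresis operator along the input direction. The lag between the operator's input and output, after scaling and saturation, is the required controller.

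**Related work.** Recent neural methods train and verify within a chosen architecture [3, 4]. Termination has been proved within a fixed finite-dimensional class of candidates, for control Lyapunov functions [5] and for black-box stability verification [6]. A negative answer there excludes only that class. Finite abstractions give robustly complete synthesis [7], but the resulting sample-and-hold controllers are discontinuous. Exact stability is undecidable even for polynomial vector fields [8], and we allow a tolerance, as in $\delta$-complete decision procedures [9].

For control-affine systems, smooth control Lyapunov functions correspond to continuous feedback away from the origin [10]. Imposing the Lyapunov inequality only on subgradients corresponds to discontinuous feedback [11, 12]. Imposing it on Clarke's generalized gradient again yields a smooth function [13]. That condition is not preserved by uniform limits, whereas the two-sided condition used here is.

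The hysteresis operator below is a variable-width form of the classical play operator [14]. Regularization by a max–min formula is in the spirit of Lasry and Lions [15]. The finite condition is a directed, metric relative of the $st$-numbering of a graph [16].

**Contributions.** For single-input control-affine systems under the assumptions of Section 2, we prove the following.

- Near-optimal margins are attained with explicitly bounded controller gain and network width (Theorem 1).
- The optimal margin is characterized by an inequality on subgradients and supergradients (Theorem 2).
- A sample-based algorithm is complete, up to a tolerance in the margin, against all continuous controllers and all $C^1$ Lyapunov functions (Theorem 3).
- Its satisfiability query cannot be replaced by a polynomial-time test when $n\ge4$, unless P = NP (Theorem 4).

## 2 Preliminaries

We consider
$$\dot x=f(x,u)=f_0(x)+g(x)u,\qquad x\in\mathcal D,\quad u\in[-1,1], \tag{1}$$
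where $\mathcal D$ is the closed Euclidean unit ball of $\mathbb R^n$. Let $B$ be the closed ball of rational radius $r\le1/2$ about the origin, and put
$$\Omega=\{r\le\|x\|\le1\},\qquad \Omega_\rho=\{r+\rho\le\|x\|\le1-\rho\}.$$
The initial states form a fixed compact semialgebraic set $K$, defined over $\mathbb Q$, with $B\subseteq K\subset\operatorname{int}\mathcal D$. Constants $C_n$ depend only on $n$.

**Model assumptions**

**Assumption 1 (Lipschitz Dynamics).** We have $\|f(x,u)\|\le1$, and $f(\cdot,u)$ is $L$-Lipschitz for every $u$. The integer $L\ge1/r$ is known.

The unit bounds are obtained by rescaling. It follows that $g$ is $L$-Lipschitz and $\|g\|\le1$. Composing with the projection onto $\mathcal D$ extends $f$ to $\mathbb R^n$ with the same bounds.

**Assumption 2 (Samples).** The vectors $f(x,\pm1)$ can be measured at chosen points of $\mathcal D$ with error at most $\varepsilon/(12n)$, where $\varepsilon$ is the requested tolerance.

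**Definition 1 (Certificate and Margin).** Let $\kappa:\mathcal D\to[-1,1]$ be continuous and $V\in C^1(\mathcal D)$ be nonconstant. Put $\operatorname{gap}(V)=\min_{\partial\mathcal D}V-\max_KV$ and
$$\beta=\min\Big\{\min_{x\in\Omega}\big[-\nabla V(x)\cdot f(x,\kappa(x))\big],\ \operatorname{gap}(V)\Big\},\qquad M=\max_{\mathcal D}\|\nabla V\|.$$
The *margin* of $(\kappa,V)$ is $\beta/M$. The pair is a *certificate* if its margin is positive. The supremum of the margins of certificates is $\delta^*(f)\le1$, with $\delta^*(f)=0$ if there are none.

A certificate is *neural* if $V$ and $\operatorname{artanh}\kappa$ are tanh networks with one hidden layer. Its *width* is the larger of their numbers of hidden neurons.

Under a certificate, every solution from $K$ stays in $\mathcal D$ and reaches $B$. Changing $f$ by at most $\alpha$ in the uniform norm changes every margin by at most $\alpha$.

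**Remark 1.** Suppose that a Lipschitz local controller $\kappa_{\rm loc}$ with values in $[-1,1]$, such as a saturated LQR law, has a known invariant region of attraction $E\supseteq B$. Choose a Lipschitz $\chi:\mathcal D\to[0,1]$ equal to $0$ on $E$ and to $1$ outside a neighborhood $E'$ of $E$. Substituting $u=(1-\chi)\kappa_{\rm loc}+\chi\tilde u$ gives another system of the form (1), which can reproduce every feedback equal to $\kappa_{\rm loc}$ on $E'$. A certificate for this system makes the origin asymptotically stable, with $K$ in its region of attraction.

**Definition 2 (Two-Sided Ranking).** A $1$-Lipschitz function $v:\mathbb R^n\to\mathbb R$ is a *$(\tau,\gamma)$-ranking* if $\operatorname{gap}(v)\ge\gamma$ and, for every $x\in\Omega_{2\tau}$,
$$\min_{|u|\le1}v\big(x+\tau f(x,u)\big)\le v(x)-\gamma\tau,\qquad \max_{|u|\le1}v\big(x-\tau f(x,u)\big)\ge v(x)+\gamma\tau. \tag{2}$$

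The two inputs in (2) are unrelated, and neither needs to depend continuously on $x$.

## 3 Learn and Stabilize Dynamics with Two-Sided Rankings

### 3.1 Learn the Dynamics

Choose points $x_i\in\mathcal D$ such that every point of $\mathcal D$ is within $\varepsilon/(12nL)$ of one of them. Let $y_i^\pm$ be the measurements of $f(x_i,\pm1)$. Form the vector with components
$$\min_i\big(y^\pm_{ij}+L\|x-x_i\|\big),\qquad j=1,\dots,n,$$
and project it onto the unit ball. Call the result $\phi(x,\pm1)$, and interpolate affinely in $u$.

Before projection, each component has error at most $\varepsilon/(4n)$. Hence $\|\phi-f\|\le\varepsilon/4$, and $\phi$ satisfies Assumption 1 with constant $nL$.

### 3.2 The Satisfiability Query

The next two constructions apply to any $f$ satisfying Assumption 1. For $0<\varepsilon\le1$, set
$$\lambda=\frac1{\lceil200/\varepsilon\rceil},\qquad \ell=\frac\lambda L,\qquad \eta=\lambda\ell,\qquad T=\frac{\lambda\eta}8,\qquad \tau=\lambda T. \tag{3}$$

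Let $\mathcal X\subset\mathcal D$ be a rational $\lambda\tau$-net with at most $C_n(L/\lambda^5)^n$ points. For $x\in\mathcal X$, choose rational vectors $\hat f(x,\pm1)$ within $\lambda$ of $f(x,\pm1)$, and interpolate affinely in $u$. The successors and predecessors of $x$ are
$$S^\pm(x)=\{y\in\mathcal X:\ \|y-x\mp\tau\hat f(x,u)\|\le3\lambda\tau\text{ for some }|u|\le1\}.$$

Choose rational numbers $d(x,y)$ between $(1-\lambda)\|x-y\|$ and $\|x-y\|$. The formula $\Phi_f(\gamma)$ has a real variable $v_x$ for each $x\in\mathcal X$, and the following clauses:

1. $|v_x-v_y|\le d(x,y)$ for all $x,y\in\mathcal X$.
2. $\bigvee_{y\in S^+(x)}(v_y\le v_x-\gamma\tau)$ for all $x\in\mathcal X\cap\Omega_\tau$.
3. $\bigvee_{y\in S^-(x)}(v_y\ge v_x+\gamma\tau)$ for all $x\in\mathcal X\cap\Omega_\tau$.
4. $v_y-v_x\ge\gamma$ whenever $x$ is within $\lambda\tau$ of $K$ and $y$ is within $\lambda\tau$ of $\partial\mathcal D$.

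Every atom bounds a difference of two variables, so this is a quantifier-free formula of difference logic.

### 3.3 The Controller

Put $w(s)=\lambda(s+\ell)$, so that $w(-\ell)=0$ and $w(0)=\eta$. For continuous $\zeta:[-\ell,0]\to\mathbb R$, define
$$P[\zeta]=\max_{-\ell\le s\le0}\ \min\Big\{\zeta(s)-w(s),\ \min_{s\le s'\le0}\big(\zeta(s')+w(s')\big)\Big\}. \tag{4}$$
One may picture a point that starts at $\zeta(-\ell)$ and moves only when pushed by the walls $\zeta\pm w$. Its final position is $P[\zeta]$.

For a ranking $v$, set
$$W(x)=P\big[s\mapsto v(x+sg(x))\big],\qquad \kappa_v(x)=\operatorname{sat}\Big(\frac{2(W(x)-v(x))}\eta\Big), \tag{5}$$
where $\operatorname{sat}$ truncates to $[-1,1]$.

**Algorithm 1: Complete Neural Lyapunov Control.** The inputs are $L$ and rational numbers $0<\varepsilon<\delta\le1$.

1. Sample $f$ and construct $\phi$.
2. Build $\Phi_\phi(\delta-\varepsilon/4-2\lambda)$, using the Lipschitz constant $nL$.
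3. If the formula is unsatisfiable, return `NONE`.
4. Otherwise, extend a solution by $v(x)=\min_{y\in\mathcal X}(v_y+\|x-y\|)$ and form (5) for $\phi$.
5. Smooth this pair, approximate it by networks as in Lemma 3, and return the networks.

## 4 Theoretical Guarantees

Assumption 1 is in force throughout. Full proofs are in the appendix.

### 4.1 Bounds on gain and width

**Theorem 1 (Regularity of Near-Optimal Certificates).** *Suppose that (1) has a certificate of margin at least $\delta$, and let $0<\varepsilon<\delta$.*

*(a) There is a certificate of margin at least $\delta-\varepsilon$ with a smooth Lyapunov function and a $CL/\varepsilon^2$-Lipschitz controller, where $C$ is an absolute constant.*

*(b) There is a neural certificate of margin at least $\delta-\varepsilon$ and width at most $C_n(L/\varepsilon^4)^n$.*

Neither bound depends on a modulus of continuity of the original $\kappa$ or $\nabla V$. The proof uses the single input through the following observation. With coefficients frozen at $x$, all trajectories remain in a plane parametrized by $f_0(x)$ and $g(x)$. In that plane, two paths cannot exchange order without meeting.

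### 4.2 Characterization of the optimal margin

Let $H(x,p)=\min_{|u|\le1}p\cdot f(x,u)$. Write $D^-v(x)$ and $D^+v(x)$ for the Fréchet subdifferential and superdifferential.

**Theorem 2 (Two-Sided Viscosity Condition).** *For $0<\delta\le1$, we have $\delta^*(f)\ge\delta$ if and only if there is a $1$-Lipschitz $v:\mathcal D\to\mathbb R$ with $\operatorname{gap}(v)\ge\delta$ and*
$$H(x,p)\le-\delta\qquad\text{for all }x\in\operatorname{int}\Omega,\ \ p\in D^-v(x)\cup D^+v(x). \tag{6}$$
*Every such $v$ is a uniform limit of smooth Lyapunov functions of certificates whose margins have lower limit at least $\delta$.*

Thus, for one input, the supergradient inequality is exactly what continuity of the feedback adds to the usual nonsmooth condition.

### 4.3 Completeness for unknown systems

**Theorem 3 (Completeness).** *Under Assumptions 1 and 2, Algorithm 1 halts. It uses at most $C_n(L/\varepsilon)^n$ samples, and its formula has at most $C_n(L/\varepsilon^5)^n$ variables.*

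*If it returns* `NONE`*, then $f$ has no certificate of margin at least $\delta$. Otherwise, it returns a neural certificate for $f$ of margin at least $\delta-\varepsilon$ and width at most $C_n(L/\varepsilon^4)^n$.*

Running the algorithm over a grid of thresholds computes $\delta^*(f)$ to any prescribed accuracy.

**Theorem 4 (Complexity).** *Fix $n$, $r$ and $K$. Given $\delta$, the samples of Section 3.1, and integers $L$ and $1/\varepsilon$ in unary, consider the promise problem of distinguishing systems with a certificate of margin at least $\delta$ from systems with none of margin at least $\delta-\varepsilon$. This problem is in NP. It is NP-hard when $n\ge4$, $r=1/2$ and $K=B$.*

## 5 Examples

### 5.1 Standard benchmarks

After rescaling, Theorem 3 applies to the pendulum with bounded torque and to the path-following unicycle with bounded turning rate, on the domains used in [1]. The Van der Pol oscillator is the case $g=0$.

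### 5.2 The role of predecessors

Consider $\dot x=u$ and $v(x)=-|x-x_0|$ near $x_0$. Every subgradient satisfies $H=-1$. However, every $C^1$ function sufficiently close to $v$ has a local maximum, at which no input makes it decrease. The second inequality in (2) detects this failure.

### 5.3 Two inputs

With two inputs, (6) no longer implies smoothability, even locally. Take $\dot x=u\in\mathbb R^2$ with $\|u\|\le1$, and $v=(|x_1|-|x_2|)/\sqrt2$. All subgradients and supergradients have norm at least $1/\sqrt2$, and there are none at the origin.

Suppose that a smooth $V$ satisfies $|V-v|\le1/10$ and $\|\nabla V\|\ge1/2$ on $[-2,2]^2$. Move the segment $\{0\}\times[-1,1]$ along $-\nabla V/\|\nabla V\|$ for time $3/4$. On its image, $V\le1/10-3/8<-1/10$. The image still crosses the $x_1$-axis, where $V\ge-1/10$, a contradiction.

## 6 Conclusion

For single-input control-affine systems, the margin of [1] supports a complete synthesis procedure up to any positive tolerance. One finite formula decides the question for all continuous controllers at once, and its solutions give controllers of bounded gain and networks of bounded width.

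## Appendix A: Proofs

The scales are those of (3). In particular, $\lambda\le1/200$ and $L\ge2$.

### A.1 The hysteresis controller

The functional $P$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the uniform norm. Taking $s=0$ and $s'=0$ in (4) gives $|P[\zeta]-\zeta(0)|\le\eta$. Consequently,
$$|W-v|\le\eta,\qquad \operatorname{Lip}W\le1+\lambda,\qquad \operatorname{Lip}\kappa_v\le5/\eta. \tag{7}$$

The value $c=P[\zeta]$ has two witnesses.

- **(P1)** There is $s$ such that $\zeta(s)\ge c+w(s)$ and $\zeta\ge c-w$ on $[s,0]$.
- **(P2)** There is $s$ such that $\zeta(s)\le c-w(s)$ and $\zeta\le c+w$ on $[s,0]$.

For (P1), take a maximizer in (4). For (P2), the choice $s=-\ell$ in (4) shows that $c\ge\min(\zeta+w)$. Let $s$ be the largest point at which $\zeta+w\le c$. If $s'>s$, then $\zeta+w>c$ on $[s',0]$, so (4) forces $\zeta(s')-w(s')\le c$.

**Lemma 1 (Decrease over One Step).** *If $v$ is a $(\tau,\gamma)$-ranking, then for every $x\in\Omega_{3\ell}$,*
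$$W\big(x+Tf(x,\kappa_v(x))\big)\le W(x)-(\gamma-5\lambda)T.$$

*Proof.* Write $a=f_0(x)$, $b=g(x)$, $u=\kappa_v(x)$ and $y=x+T(a+ub)$. Define
$$\psi(t,z)=v(x+ta+zb)+(\gamma-2\lambda)t.$$
This function is $1$-Lipschitz in $z$.

Within distance $2\ell$ of $x$, condition (2) holds, and freezing $f$ at $x$ changes velocities by at most $2L\ell=2\lambda$. Hence, whenever $\|ta+zb\|\le2\ell$, there are $z^\pm$ with
$$|z^\pm-z|\le\tau,\qquad \psi(t+\tau,z^+)\le\psi(t,z)\le\psi(t-\tau,z^-). \tag{8}$$

Put $c_0=P[\psi(0,\cdot)]=W(x)$ and $c_1=P[\psi(T,Tu+\cdot)]$. Since $\ell\|g(y)-b\|\le\lambda T$, we have $W(y)\le c_1-(\gamma-3\lambda)T$. It remains to prove that
$$c_1\le c_0+2\lambda T. \tag{9}$$
We may assume $c_1\ge c_0$.

By (P2) and (P1), there are $s_0,s_1\in[-\ell,0]$ such that
$$\psi(0,s_0)\le c_0-w(s_0),\qquad \psi(0,s)\le c_0+w(s)\ \text{ on }[s_0,0], \tag{10}$$
$$\psi(T,Tu+s_1)\ge c_1+w(s_1),\qquad \psi(T,Tu+s)\ge c_1-w(s)\ \text{ on }[s_1,0]. \tag{11}$$

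Let $k=T/\tau$, which is an integer. Apply (8) forward from $p_0=s_0$ and backward from $q_k=Tu+s_1$. This gives sequences $p_j,q_j$, $0\le j\le k$, with steps of size at most $\tau$ and
$$\psi(j\tau,p_j)\le c_0-w(s_0),\qquad \psi(j\tau,q_j)\ge c_1+w(s_1). \tag{12}$$
The frozen velocities have norm at most one, so all the corresponding states lie within $\ell+2T\le2\ell$ of $x$. This justifies each use of (8). At least one of the following cases occurs.

**Case 1: $q_0\ge p_0$.** We have $q_0\le s_1+T(1+u)$, and we claim that $q_0\le0$. Otherwise $s_1>-2T$ and $0<q_0\le2T$, so (12) gives
$$v(x)=\psi(0,0)\ge c_1+w(s_1)-2T\ge c_0+\eta-4T\ge W(x)+\eta/2.$$
By (5), $u=-1$. Then $q_0\le s_1\le0$, a contradiction.

Thus $q_0\in[s_0,0]$. By (10) and (12), $c_1+w(s_1)\le c_0+w(q_0)$. Since $q_0-s_1\le2T$, this gives (9).

**Case 2: $p_k\ge q_k$.** Put $s=p_k-Tu$, so that $s_1\le s\le s_0+T(1-u)$. We claim that $s\le0$. Otherwise $s_0>-2T$, so (10) gives
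$$v(x)\le c_0-w(s_0)+2T\le W(x)-\eta/2.$$
By (5), $u=1$. Then $s\le s_0\le0$, a contradiction.

Thus $s\in[s_1,0]$. By (11) and (12), $c_1-w(s)\le c_0-w(s_0)$. Since $s-s_0\le2T$, this gives (9).

**Case 3: $q_0<p_0$ and $q_k>p_k$.** The difference $q_j-p_j$ changes sign in steps of size at most $2\tau$. Hence $|q_j-p_j|\le\tau$ for some $j$. Now (12) gives $c_1\le c_0+\tau=c_0+\lambda T$. ∎

### A.2 From rankings to networks

The next lemma is standard; compare [18].

**Lemma 2 (Network Approximation).** *Let $h$ be $A$-Lipschitz and bounded by $A\ge1$ on the ball of radius $2$. Then a tanh network with one hidden layer of at most $C_n(A/\lambda)^n$ neurons approximates $h$ within $\lambda/2$ on $\mathcal D$. If $\nabla h$ is also $A$-Lipschitz, the gradient can be approximated to the same accuracy.*

*Proof.* Multiply $h$ by a fixed cutoff equal to one near $\mathcal D$. The simultaneous Jackson theorem [17] gives a polynomial of degree $d$ with error at most $C_nA/d$, in the uniform norm in the first case and in the $C^1$ norm in the second.

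Choose $b$ at which no derivative of tanh vanishes. Each monomial $x^\alpha$ is then a constant multiple of $\partial_\omega^\alpha\tanh(\omega\cdot x+b)$ at $\omega=0$. As $t\to0$, this derivative is the $C^1(\mathcal D)$ limit of divided differences with $\omega\in t\{0,\dots,d\}^n$. So $(d+1)^n$ neurons suffice. ∎

**Lemma 3 (Smoothing).** *Let $v$ be a $(\tau,\gamma)$-ranking with $45\lambda<\gamma\le1$. There is a certificate $(\kappa,V)$ of margin at least $\gamma-45\lambda$ such that $V$ is smooth, $|V-v|\le3\lambda$ and $\operatorname{Lip}\kappa\le6L/\lambda^2$. There is also a neural certificate with the same margin bound and width at most $C_n(L/\lambda^4)^n$.*

*Proof.* **(Continuous time.)** Let $F(x)=f(x,\kappa_v(x))$, with flow $\xi_t$. By (7), $\operatorname{Lip}F\le6/\eta$, so $T\operatorname{Lip}F\le\lambda$. Therefore $\|\xi_T(x)-x-TF(x)\|\le\lambda T/2$, and Lemma 1 gives
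$$W(\xi_T(x))\le W(x)-(\gamma-6\lambda)T\qquad\text{on }\Omega_{3\ell}.$$

Define $V_1(x)=T^{-1}\int_0^TW(\xi_t(x))\,dt$. Its Lipschitz constant is at most $(1+\lambda)e^\lambda\le1+3\lambda$. Its derivative along the flow is $(W\circ\xi_T-W)/T$. Hence $\nabla V_1\cdot F\le-(\gamma-6\lambda)$ almost everywhere on $\Omega_{3\ell}$.

Let $V_2$ be the mollification of $V_1$ at radius $T$. Since $F$ varies by at most $\lambda$ over distance $T$,
$$\nabla V_2\cdot F\le-(\gamma-8\lambda)\qquad\text{on }\Omega_{4\ell}.$$
Moreover, $\|\nabla V_2\|\le1+3\lambda$, $\|\nabla^2V_2\|\le C_n/T$ and $|V_2-v|\le\lambda$ everywhere.

**(Boundary.)** Choose a smooth $\nu:[0,\infty)\to[-1,1]$ that vanishes on $[0,r/4]$ and satisfies $\nu(r)=1$, $\nu(1)=-1$, $|\nu'|\le3/r$ and $|\nu''|\le C/r^2$. Put
$$\Psi(x)=x+4\ell\,\nu(\|x\|)\,x/\|x\|.$$
Since $L\ge1/r$, we have $\|D\Psi-I\|\le12\lambda$. The radial profile of $\Psi$ is increasing, so $\Psi(\Omega)=\Omega_{4\ell}$.

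Let $V=V_2\circ\Psi$ and $\kappa=\kappa_v\circ\Psi$. Then
$$\|D\Psi(x)f(x,\kappa(x))-F(\Psi(x))\|\le12\lambda+4L\ell=16\lambda.$$
It follows that $V$ decreases at rate at least $\gamma-25\lambda$ on $\Omega$. We also have
$$\|\nabla V\|\le1+16\lambda,\qquad |V-v|\le3\lambda,\qquad \operatorname{gap}(V)\ge\gamma-6\lambda,\qquad \operatorname{Lip}\kappa\le6L/\lambda^2.$$

**(Networks.)** Both $\nabla V$ and $\operatorname{artanh}((1-\lambda/2)\kappa)$ are $C_nL/\lambda^3$-Lipschitz. Apply Lemma 2 to $V-V(0)$ and to the latter function. We obtain networks of the stated width that approximate $V$, $\nabla V$ and $\kappa$ within $\lambda$.

Both the smooth pair and the neural pair have $\beta\ge\gamma-28\lambda$ and $M\le1+17\lambda$. Their margins are therefore at least $\gamma-45\lambda$. ∎

### A.3 The finite formula

**Lemma 4.** *(a) If $f$ has a certificate of margin at least $\delta>0$, then $\Phi_f(\delta-2\lambda)$ is satisfiable.*

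*(b) Every solution of $\Phi_f(\gamma)$ extends to a $(\tau,\gamma-7\lambda)$-ranking.*

*Proof.* (a) Normalize $M=1$ and set $v_x=(1-\lambda)V(x)$. Clause 1 holds because $\mathcal D$ is convex. Clause 4 follows from $(1-\lambda)(\delta-2\lambda\tau)\ge\delta-2\lambda$.

For $x\in\mathcal X\cap\Omega_\tau$, Peano's theorem gives a closed-loop solution $\xi:[-\tau,\tau]\to\Omega$ with $\xi(0)=x$. Let $\bar u$ be its mean input on $[0,\tau]$. Since $f$ is affine in $u$,
$$\|\xi(\tau)-x-\tau\hat f(x,\bar u)\|\le L\tau^2+\lambda\tau\le2\lambda\tau.$$
A net point $y$ nearest to $\xi(\tau)$ thus belongs to $S^+(x)$, and $V(y)\le V(x)-(\delta-\lambda)\tau$. Multiplying by $1-\lambda$ gives clause 2. The same argument on $[-\tau,0]$ gives clause 3.

(b) By clause 1, $v(x)=\min_y(v_y+\|x-y\|)$ is a $1$-Lipschitz extension. By clause 4, its gap is at least $\gamma-2\lambda\tau$.

Given $x\in\Omega_{2\tau}$, take a net point $x'$ within $\lambda\tau$ of it. Then $x'\in\Omega_\tau$, so clause 2 supplies $y\in S^+(x')$ and an associated input $u$. We have
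$$\|x+\tau f(x,u)-y\|\le\lambda\tau+\tau(L\lambda\tau+\lambda)+3\lambda\tau\le6\lambda\tau.$$
Hence $v(x+\tau f(x,u))\le v(x)-(\gamma-7\lambda)\tau$. Clause 3 gives the other half of (2) in the same way. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 1.** Lemma 4 gives a $(\tau,\delta-9\lambda)$-ranking. Lemma 3 gives both certificates, with margin at least $\delta-54\lambda>\delta-\varepsilon$. Finally, $1/\lambda\le201/\varepsilon$. ∎

**Proof of Theorem 2.** Suppose $\delta^*(f)\ge\delta$. Take certificates with $M=1$, $V_j(0)=0$ and margins at least $\delta-1/j$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz $v$ with $\operatorname{gap}(v)\ge\delta$.

Let $x\in\operatorname{int}\Omega$ and $p\in D^\pm v(x)$. There is a $C^1$ function $h$ with $\nabla h(x)=p$ such that $v-h$ has a strict local extremum at $x$. Then $V_j-h$ has local extrema $x_j\to x$, and $\nabla V_j(x_j)=\nabla h(x_j)\to p$. Passing to the limit in $H(x_j,\nabla V_j(x_j))\le-\delta+1/j$ gives (6).

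For the converse we use the Clarke–Ledyaev mean value inequality [19, Section 3.2]. Let $v$ be Lipschitz, let $Y$ be compact and convex, and let $c<\min_Yv-v(x)$. Then there are points $z$ arbitrarily close to $\operatorname{conv}(\{x\}\cup Y)$ and $p\in D^-v(z)$ such that $c<p\cdot(y-x)$ for all $y\in Y$.

Extend $v$ to a $1$-Lipschitz function on $\mathbb R^n$. For $x\in\Omega_{2\tau}$, apply the inequality with $Y=x+\tau f(x,[-1,1])$ and $\|z-x\|<2\tau$. Since $\|p\|\le1$,
$$c<\tau H(x,p)\le\tau\big(H(z,p)+2L\tau\big)\le-(\delta-\lambda)\tau.$$
This proves the first half of (2) with $\gamma=\delta-\lambda$. Applying the argument to $-v$ and $-f$ proves the second half, using the supergradients in (6). Lemma 3, with $\lambda\to0$, gives both remaining assertions. ∎

**Proof of Theorem 3.** The numbers of samples and variables follow from the sizes of the two nets.

If $f$ has a certificate of margin at least $\delta$, the same pair has margin at least $\delta-\varepsilon/4$ for $\phi$. By Lemma 4(a), the formula is then satisfiable. So the answer `NONE` is always correct.

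If the formula is satisfiable, Lemmas 4(b) and 3 give a neural certificate for $\phi$ of the stated width, with margin at least
$$\delta-\varepsilon/4-54\lambda>\delta-3\varepsilon/4.$$
The strict inequality persists for nearby rational weights.

To carry out step 5 without tracking rounding errors, one may enumerate rational networks of that width and test $\beta>(\delta-3\varepsilon/4)M$ for them in parallel. Both sides are computable from $\phi$, so some test succeeds in finite time. The resulting pair has margin at least $\delta-\varepsilon$ for $f$. ∎

**Proof of Theorem 4.** For fixed $n$, the formula in Algorithm 1 can be built in polynomial time. A witness selects one atom from each disjunction, and the selected linear inequalities can be checked for feasibility in polynomial time. With Theorem 3, this proves membership in NP.

For hardness we reduce from Betweenness, which is NP-complete [20]. An instance consists of triples $(a_j,b_j,c_j)$, $1\le j\le J\le N^3$, of distinct elements of $\{1,\dots,N\}$. It asks for a total order in which every $b_j$ lies between $a_j$ and $c_j$. Below, "poly" denotes a bound polynomial in $N$ and independent of a small parameter $\sigma$.

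**(Construction.)** Fix a $C^2$ semialgebraic function $h$ with the following properties:

- $h\le1/2$ on $B$ and $h=1$ on $\partial\mathcal D$;
- $\|\nabla h\|\le2$ on $\mathcal D$ and $\|\nabla h\|\ge1/2$ on $\Omega$;
- $h(x)=x_n$ on a small ball $Q\subset\Omega$ about $\frac34e_n$.

It is obtained from $\|x\|$ by rounding near the origin and making a $C^1$-small change near $\frac34e_n$. For a small fixed rational $c>0$, put
$$p_i=\tfrac34e_n+c\big(i/N,(i/N)^2,(i/N)^3,0,\dots,0\big).$$

No four of these points are coplanar, and their coordinates have a polynomially bounded common denominator. Consider the segments joining them. Their lengths, the sines of the angles between adjacent segments, and the distances between nonadjacent segments are all at least $1/\mathrm{poly}$.

Let $Z_j$ be the path $[p_{a_j},p_{b_j}]\cup[p_{b_j},p_{c_j}]$ translated by $10j\sigma e_n$. The $4\sigma$-neighborhoods of these paths are disjoint, and they lie in $Q$ when $\sigma\le1/\mathrm{poly}$. Let $E_j$ be the first edge of $Z_j$, and set
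$$\chi_j=\max\{0,1-\operatorname{dist}(\cdot,Z_j)/\sigma\},\qquad \theta_j=\min\{1,\operatorname{dist}(\cdot,E_j)/\sigma\},$$
$$G_j=(1-\theta_j)(p_{b_j}-p_{a_j})+\theta_j(p_{c_j}-p_{b_j}),$$
$$f(x,u)=-\tfrac12\Big(1-\sum_j\chi_j\Big)\nabla h+u\sum_j\chi_jG_j.$$
This system satisfies Assumption 1 with $L=O(1/\sigma)$.

**(An order gives a certificate.)** Assign to $p_i$ the rank of $i$, and interpolate linearly on the segments. The result is poly-Lipschitz. Extend it with the same constant to a function independent of $x_n$, and mollify at radius $\sigma$ to obtain $\tilde V$.

Let $A_j$ be the affine function of least gradient that takes the assigned values at $p_{a_j},p_{b_j},p_{c_j}$. It is independent of $x_n$, and its gradient is at most poly. Within $4\sigma$ of $Z_j$ we have $|A_j-\tilde V|\le\sigma\cdot\mathrm{poly}$.

Take smooth cutoffs $\omega_j$ supported in these neighborhoods, equal to one near $\operatorname{supp}\chi_j$, with gradients at most $1/\sigma$. Then
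$$V_0=\tilde V+\sum_j\omega_j(A_j-\tilde V)$$
has gradient bounded by an integer $R=\mathrm{poly}$ that does not depend on the order. Set $V=V_0+8Rh$. Then $\nabla V\cdot\nabla h\ge1$ on $\Omega$, $\operatorname{gap}(V)\ge2R$, and $M\le17R$.

On $\operatorname{supp}\chi_j$, the number $\nabla V\cdot G_j=\nabla A_j\cdot G_j$ is a convex combination of two nonzero integers of the same sign. Let $\kappa$ be the opposite sign there, and extend it continuously with values in $[-1,1]$. Then $\nabla V\cdot f(x,\kappa(x))\le-1/2$ on $\Omega$. The margin is at least $\delta:=1/(34R)$.

**(A certificate gives an order.)** Take a certificate with $M=1$ and margin at least $\delta/2$. On $Z_j$ we have $f=uG_j$, so $|\nabla V\cdot G_j|\ge\delta/2$. Since $Z_j$ is connected, this expression has a constant sign $s_j$.

The field $G_j$ equals the edge vector on each edge of $Z_j$, except on a piece of length at most $\sigma\cdot\mathrm{poly}$. Integrating along the edges and undoing the translation gives
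$$s_j\big(V(p_{b_j})-V(p_{a_j})\big),\quad s_j\big(V(p_{c_j})-V(p_{b_j})\big)\ \ge\ \delta/2-\sigma\cdot\mathrm{poly}.$$
Choose $\sigma$ inverse polynomial in $N$ so that the right-hand side is positive. Ordering the elements by $V(p_i)$, with ties broken arbitrarily, satisfies every triple.

With $\varepsilon=\delta/2$, both $L$ and $1/\varepsilon$ are polynomial in $N$. The samples can therefore be computed in polynomial time. ∎

## Appendix B: Limitations and future work

1. The results require one input entering affinely. They do not settle the question of [1] for several inputs or for non-affine systems. Section 5.3 shows that the two-sided condition does not extend directly.
2. A negative answer excludes a stated normalized margin on $\Omega$. It does not exclude certificates of smaller margin. Convergence inside $B$ requires a local controller, as in Remark 1.
3. The gain bound is independent of $n$, but the bounds on samples, variables and neurons are exponential in $n$. The powers of $\varepsilon$ are not claimed to be optimal, and the algorithm has not been implemented.
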